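# A Graphical Criterion for the Falsifiability of Cross-World Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual graphical models assert independences among potential outcomes that no experiment can observe together. These cross-world assumptions are commonly regarded as unfalsifiable. We determine exactly which of them are. For every causal diagram, we give a polynomial-time graphical criterion that decides whether a cross-world independence restriction can be contradicted by counterfactual randomization data that pass every direct test. The restrictions that cannot be contradicted can all be imposed at once without changing the data. We then characterize the diagrams on which the models CBN2.25, CBN2.5 and CTFBN are empirically distinguishable. In particular, ordinary randomized experiments distinguish CTFBN from the other two exactly when the diagram has a path $A\leftrightarrow B\leftrightarrow C$, with no edge $A\leftrightarrow C$, in which some parent of $A$ is not a parent of $B$.

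## 1 Introduction

Causal conclusions depend on assumptions, and an analyst needs to know which of them the data could ever contradict. The *Pearl Causal Hierarchy* sorts causal statements into observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) layers [2]. Part of the third layer can be sampled by *counterfactual randomization*, which records the natural value of a variable while sending a chosen value to its children [3, 4].

Yang and Bareinboim [1] divide this part into two layers. In $\mathcal L_{2.25}$ all children of a variable receive the same value, and in $\mathcal L_{2.5}$ each child may receive its own. Their models CBN2.25 and CBN2.5 retain those constraints of the Counterfactual Bayesian Network (CTFBN) that can be stated in these layers. They take a constraint to be falsifiable only if the distributions in it can be sampled [1, App. D, Q10].

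A constraint on a distribution that cannot be sampled may still restrict the margins that can. This suggests a question: *once the data have passed every directly testable constraint, which of the remaining CTFBN assumptions can they still contradict?*

Special cases are known. Without bidirected edges the answer is none, which is the familiar untestability of independent errors relative to the single-world model [5, 6]. For instrumental variables, joint independence of the instrument and the potential outcomes says more than marginal independence [7–9], while a suitable single-world assumption gives the same implications as the joint one [10, 11]. In physics, source independence yields inequalities for particular networks [12, 13], and node and edge interventions have been compared as tests of classicality [14]. Sachs et al. [15] derive all observable constraints when each c-component has a single latent variable, in which case no bidirected edge is missing inside a c-component. We know of no earlier criterion for general diagrams or for individual assumptions. Our contributions are as follows:

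(1) **A Complete Criterion.** We decide graphically whether any given independence restriction of a CTFBN is falsifiable (Thms. 1 and 2). For missing bidirected edges, the criterion reduces to a local closure rule (Thm. 3).

(2) **The Empirical Hierarchy.** We characterize the diagrams on which CBN2.25, CBN2.5 and CTFBN allow the same experimental distributions (Thm. 4).

**Notations.** $\mathcal G$ is a causal diagram over $\mathbf V$. Every domain is finite and has at least two values. The words *adjacent*, *connected* and *induced path* refer to bidirected edges only, and connected sets are nonempty. $N[\mathbf W]$ consists of $\mathbf W$ and the variables adjacent to it. Two sets of variables are *separated* if they are disjoint and no bidirected edge joins them. Two partial assignments *agree* if they coincide wherever both are defined, and *conflict* otherwise.

**Definitions and Background.** A *response* is a potential outcome $V_{\mathbf{pa}_v}$ in which all parents of $V$ are fixed. We write $R_{\mathbf W}$ for the set of all responses of variables in $\mathbf W$. A *model* is a joint law of $R_{\mathbf V}$. Equivalently, it is a structural causal model (SCM) whose functions use only the parents in $\mathcal G$ and whose exogenous variables may be arbitrarily dependent.

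A *restriction* is a statement $\mathbf A_*\perp\!\!\!\perp\mathbf C_*$, where $\mathbf A_*$ and $\mathbf C_*$ are sets of responses on separated sets of variables. $\mathcal G$ is a CTFBN for a model exactly when all restrictions hold. Appendix A relates these terms to the definitions in [1].

## 2 Falsifiable Cross-World Restrictions

In this section, we define falsifiability (Sec. 2.1), state the criterion (Sec. 2.2), and specialize it to missing bidirected edges (Sec. 2.3). Proofs are in Appendix B.

### 2.1 Experimental Regimes

**Definition 1** (Regime). *A* regime *partitions the children of each variable $X$ into groups. Each group has a* dial*, which takes a value in $Val(X)$ and sends it to the group in place of $X$. The set of dials received by $V$ is $I(V)$, and $I(\mathbf W)=\bigcup_{V\in\mathbf W}I(V)$.*

*A* setting *$\omega$ assigns a value to every dial, and so selects one response $V(\omega)$ of each variable. The* data *of a model are the laws $P_\omega$ of $\mathbf V(\omega)$ for all settings $\omega$.*

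Regime 2.25 has one group per variable with children, so $I(V)=Pa(V)$. Regime 2.5 has one dial per directed edge. Their data are equivalent to the $\mathcal L_{2.25}$ and $\mathcal L_{2.5}$ distributions, respectively (Lemma A.1). They parallel the node and edge interventions of [16].

We view the subscript of a response of $V$ as an assignment to $I(V)$, so that responses can agree or conflict. A restriction with no two conflicting responses can be checked directly in one $P_\omega$. All other restrictions are *cross-world*.

**Definition 2** (Falsifiability). *A model is* admissible *in a regime if it satisfies every restriction without conflicts. A cross-world restriction is* falsifiable *if, possibly after finitely many values are added to the domains, there is an admissible model such that the restriction fails in every model with the same data.*

Admissibility in regimes 2.25 and 2.5 says that $\mathcal G$ is a CBN2.25 and a CBN2.5, respectively.

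**Example 1** (A Falsifiable Restriction). Let $\mathcal G$ be $X\to A\leftrightarrow B\leftrightarrow C$. Let $X,B,C$ be independent fair bits, and put $A_0=B$ and $A_1=B\oplus C$. Each $A_x$ is independent of $C$, and $\mathcal G$ is a CBN2.5. A CTFBN also requires $(A_0,A_1)\perp\!\!\!\perp C$, and therefore

$$P(A\ne B\mid X=0)+P(A\oplus B\ne C\mid X=1)\;\ge\;P(A_0\oplus A_1\ne C)\;\ge\;\min_cP(C=c).$$

In our model the left side is $0$ and the right side is $1/2$. This is the Popescu–Rohrlich correlation [17], with $C$ acting as the second measurement setting as in [12]. Here it is generated by a classical SCM that meets every CBN2.5 constraint. ∎

### 2.2 Graphical Criterion

**Definition 3** (Waist). *A set of dials is a* pivot *of a connected set $\mathbf W$ if it is comparable under inclusion with every $I(V)$, $V\in\mathbf W$, and is contained in at least one of them. The* waist *$\Lambda(\mathbf W)$ is the largest pivot. The* top *of $\mathbf W$ consists of the variables with $I(V)\supseteq\Lambda(\mathbf W)$, and the* base *consists of the rest.*

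The waist exists by Lemma B.1. Informally, measurements on $\mathbf W$ can tie together any settings that agree on its waist. Settings that differ on the waist share no response of the top, so only the base can tie them.

**Definition 4** (Linked Sets). *A* cell *is a pair $(\mathbf W,\lambda)$, where $\mathbf W$ is connected and $\lambda$ is an assignment to $\Lambda(\mathbf W)$.*

- *A response* touches *the cell if its variable lies in $N[\mathbf W]$ and it agrees with $\lambda$.*
- *A set of responses* covers *the cell if two conflicting members touch a cell $(\mathbf W',\lambda')$ such that $\mathbf W'\supseteq\mathbf W$ and $\lambda'$ extends $\lambda$.*

*The sets $\mathbf A_*$ and $\mathbf C_*$ are* linked *if some cell is*

*(i) touched by a member of $\mathbf A_*$ and a member of $\mathbf C_*$ that conflict, or*

*(ii) covered by one set, and either covered by the other set or touched by one of its members.*

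**Theorem 1** (Simultaneous Completion). *For every admissible model, there is a model with the same data that satisfies every restriction whose two sides are not linked.*

**Theorem 2** (Soundness and Completeness). *A cross-world restriction is falsifiable if and only if its two sides are linked. This can be decided in time polynomial in the sizes of the diagram and the restriction. If the sides are linked, the data can be chosen to force a function of $\mathbf A_*$ and a function of $\mathbf C_*$ to equal the same fair bit.*

It follows that a collection of restrictions can be falsified jointly only if one of them can be falsified alone. The proof of Thm. 1 uses conditional products, in the tradition of Vorob'ev [18], arranged along a recursive decomposition by waists. The proof of Thm. 2 uses parity constraints on a graph, as in Tseitin's formulas [19].

**Corollary 1** (Two Potential Outcomes). *Consider one response of each of two nonadjacent variables $A$ and $C$, and let $D\neq\emptyset$ be the set of dials on which they conflict. Their independence is falsifiable if and only if some connected $\mathbf W$ has $A,C\in N[\mathbf W]$ and $D\cap\Lambda(\mathbf W)=\emptyset$.*

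**Example 2** (Natural Direct Effect). Consider $X\to M\to Y$ with $X\to Y$, in regime 2.25. The mediation formula uses $M_x\perp\!\!\!\perp Y_{x'm}$, for which $D=\{X\}$. No connected set has both $M$ and $Y$ in its neighborhood, so the assumption is unfalsifiable.

Now record a baseline variable $B$ with $M\leftrightarrow B\leftrightarrow Y$. Since $\Lambda(\{B\})=\emptyset$, the same assumption becomes falsifiable. For binary variables, the triangle inequality gives the test

$$P(M_x\ne B)+P(Y_{x'm}\ne B)\;\ge\;P(M_x{=}1)P(Y_{x'm}{=}0)+P(M_x{=}0)P(Y_{x'm}{=}1).$$

It is violated when $M_x=Y_{x'm}=B$ is a fair bit and the other responses of $M$ and $Y$ are constant.

If we add $X\to B$, then $X$ lies in every relevant waist and the assumption is unfalsifiable again. If we further add two variables with $Z\to E\leftrightarrow B$, then $\Lambda(\{B,E\})=\emptyset$ and it is falsifiable once more, although $E$ is adjacent to neither $M$ nor $Y$. ∎

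### 2.3 Missing Bidirected Edges

A CTFBN reads a missing edge $A\leftrightarrow C$ as the statement $R_A\perp\!\!\!\perp R_C$. For such statements the criterion takes a simple form.

**Definition 5** (Tilted Path and Closure). *A* tilted path *is an induced path $A\leftrightarrow B\leftrightarrow C$ with $I(A)\not\subseteq I(B)$. The* closure *$\widehat{\mathcal G}$ is obtained by adding the edge $A\leftrightarrow C$ for a tilted path, repeatedly, until none remains.*

The result does not depend on the order of additions, since every added edge belongs to every supergraph with the same directed edges and no tilted path.

**Theorem 3** (Closure). *For separated sets $\mathbf A$ and $\mathbf C$, the restriction $R_{\mathbf A}\perp\!\!\!\perp R_{\mathbf C}$ is falsifiable if and only if a bidirected edge of $\widehat{\mathcal G}$ joins them. Every admissible model has the same data as a model for which $\widehat{\mathcal G}$ is a CTFBN. For suitable domains, this fails if any bidirected edge is removed from $\widehat{\mathcal G}$.*

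**Corollary 2** (Regime 2.5). *In regime 2.5, a missing edge $A\leftrightarrow C$ is falsifiable in the sense of Thm. 3 if and only if $A$ and $C$ lie in the same c-component and at least one of them has a parent.*

**Example 3** (Instruments). The diagram $Z\to X\to Y$ with $X\leftrightarrow Y$ equals its closure, so its cross-world restrictions place no further constraint on the data. If the instrument is only associated with the treatment, as in $Z\leftrightarrow X\leftrightarrow Y$ with $X\to Y$, then $Y\leftrightarrow X\leftrightarrow Z$ is tilted. This matches the contrast between the equivalences in [10, 11] and the gap between marginal and joint independence in [8, 9]. ∎

## 3 Empirical Hierarchy of Graphical Models

In this section, we compare the graphical models as wholes. Two of them are *$\mathcal L_k$-equivalent* on $\mathcal G$ if the models satisfying them generate the same collections of $\mathcal L_k$ distributions.

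**Theorem 4** (Collapse of the Hierarchy).

*(a) Fix any domains, let $k\in\{2,2.25\}$, and take either CBN2.25 or CBN2.5. It is $\mathcal L_k$-equivalent to CTFBN if and only if no induced path $A\leftrightarrow B\leftrightarrow C$ has $Pa(A)\not\subseteq Pa(B)$. If no directed edge lies inside a c-component, the same holds for $k=1$.*

*(b) Fix any domains. CBN2.5 is $\mathcal L_{2.5}$-equivalent to CTFBN if and only if no induced path $A\leftrightarrow B\leftrightarrow C$ has $Pa(A)\ne\emptyset$.*

*(c) Compute waists in regime 2.25. CBN2.25 is $\mathcal L_{2.25}$-equivalent to CBN2.5 for all domains if and only if the following holds for every connected $\mathbf W$ and every $X\notin\Lambda(\mathbf W)$: any two distinct children $A,A'\in N[\mathbf W]$ of $X$ are adjacent and satisfy $N[\mathbf W]\subseteq N[\{A,A'\}]$.*

The distinction also matters for partial identification, even when the query could itself be sampled.

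**Corollary 3** (Sharp Bounds). *If $\mathcal G$ has no tilted path, admissibility and CTFBN give the same sharp bounds on every function of the data, under any partial knowledge of the data. If $\mathcal G$ has a tilted path, there are such knowledge and an event of a single setting whose probability ranges over $[0,1]$ under CBN2.5 and equals $1/2$ under CTFBN.*

## 4 Conclusions

We characterized the falsifiable independence restrictions of a CTFBN (Thm. 2) and showed that the others can be imposed simultaneously at no empirical cost (Thm. 1). For missing edges, the boundary is a closure of the diagram (Thm. 3). These results determine when the hierarchy of [1] collapses empirically (Thm. 4).

Three questions remain open. Our criterion for individual restrictions allows the domains to grow, and it may change when they are fixed. We treat the marginal independences that define a CTFBN, and not individual conditional independences derived from them. Finally, for purely observational data we settle only diagrams with no directed edge inside a c-component.

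# Appendices

## A Background and Definitions

**Lemma A.1** (Correspondence with [1]).

*(a) $\mathcal G$ is a CTFBN for a model if and only if all restrictions hold. It is a CBN2.25 (CBN2.5) if and only if the model is admissible in regime 2.25 (2.5).*

*(b) Two models have the same $\mathcal L_{2.25}$ ($\mathcal L_{2.5}$) distributions if and only if they have the same data in regime 2.25 (2.5).*

*(c) Regard $\mathbf v\in Val(\mathbf V)$ as a setting. For every $\mathbf W\subseteq\mathbf V$, with $\mathbf w=\mathbf v\cap\mathbf W$,*

$$P(\mathbf w\mid do(\mathbf v\setminus\mathbf W))=P(\mathbf W(\mathbf v)=\mathbf w).\tag{1}$$

*Proof.* (a) The exclusion and consistency conditions of [1, Defs. 5, 25, 28] hold in every model. The independence conditions say that certain sets of responses factorize over the connected components of their variables. This is equivalent to independence across every split into two separated parts. The sets allowed are arbitrary for CTFBN, have one response per variable for CBN2.5, and have consistent parent values for CBN2.25.

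(b) Each $P_\omega$ belongs to the layer. Conversely, ancestral set factorization [1, Lemmas C.7, C.9, C.10] writes each probability in the layer as a sum of joint probabilities of responses of distinct variables, with consistent parent values in the case of $\mathcal L_{2.25}$. Each term is determined by one $P_\omega$.

(c) By induction along a topological order, the two events coincide. $\square$

An SCM for which $\mathcal G$ is a CTFBN is automatically a model in our sense. Indeed, its exclusion restrictions with $\mathbf W_*=\{Y_{\mathbf{pa}_y}\}$ give $Y_{\mathbf{pa}_y,\mathbf z}=Y_{\mathbf{pa}_y}$ almost surely.

## B Proofs

### B.1 Supporting Lemmas

**Lemma B.1** (Waists). *Every connected set $\mathbf W$ has a largest pivot, computable in polynomial time. If a connected $\mathbf W'\subseteq\mathbf W$ contains a top variable of $\mathbf W$, then $\Lambda(\mathbf W)\subseteq\Lambda(\mathbf W')$.*

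*Proof.* The empty set is a pivot. An inclusion-maximal $I(V)$, $V\in\mathbf W$, contains every pivot. Given two pivots, each $I(V)$ lies inside one of them or contains both, so their union is a pivot.

To compute the largest pivot, start from a maximal $I(V)$ and intersect the current set with any $I(V')$ incomparable to it, until none is left. The current set always contains the waist, since an $I(V')$ not contained in the waist must contain it. The final set is a pivot.

For the last claim, $\Lambda(\mathbf W)$ is a pivot of $\mathbf W'$. $\square$

The *network* $\Gamma(\mathbf W,\lambda)$ of a cell is the following multigraph. Its nodes are the settings that extend $\lambda$. Whenever $\omega$ and $\omega'$ differ in exactly one dial $d$, they are joined by one edge for each $V\in\mathbf W$ with $d\notin I(V)$. This edge is *carried* by the response $V(\omega)$, which is the same response as $V(\omega')$.

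**Lemma B.2** (Cuts). *Let $F$ be a nonempty proper set of nodes of $\Gamma(\mathbf W,\lambda)$. If no two edges leaving $F$ have conflicting carriers, then every variable of $\mathbf W$ carries an edge leaving $F$. In particular, the network is connected.*

*Proof.* Write $\Lambda=\Lambda(\mathbf W)$. Let $K$ be the set of dials $d$ such that some node in $F$ and some node outside $F$ differ only in $d$. Then $K\ne\emptyset$ and $K\cap\Lambda=\emptyset$.

Suppose $V\in\mathbf W$ does not receive some $d\in K$. Then $V$ carries an edge leaving $F$. If $V$ received a dial $d'\notin\Lambda\cup K$, changing $d'$ at both ends would give another edge leaving $F$, with a conflicting carrier. Hence $I(V)\subseteq\Lambda\cup K$.

If instead $V$ receives all of $K$, then $I(V)\not\subseteq\Lambda$, so $I(V)\supseteq\Lambda\cup K$. The existence of such a variable would make $\Lambda\cup K$ a pivot larger than the waist. So every variable is of the first kind. $\square$

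**Lemma B.3** (A Single Set). *If $\mathbf A_*$ and $\mathbf C_*$ are linked, there is a connected $\mathbf W$ such that $N[\mathbf W]$ contains variables of both sides, and two responses of $\mathbf A_*\cup\mathbf C_*$ with variables in $N[\mathbf W]$ conflict on a dial outside $\Lambda(\mathbf W)$.*

*Proof.* Responses touching a common cell can conflict only outside its waist. This settles case (i) of Def. 4. If one side covers the cell through $\mathbf W'$ and the other touches it, take $\mathbf W'$. If the sides cover it through $\mathbf W'$ and $\mathbf W''$, take the connected set $\mathbf W'\cup\mathbf W''$. By Lemma B.1, its waist lies inside $\Lambda(\mathbf W')$ or inside $\Lambda(\mathbf W'')$. $\square$

**Lemma B.4** (Edges of the Closure). *Distinct variables $A,C$ are adjacent in $\widehat{\mathcal G}$ if and only if they are adjacent in $\mathcal G$ or, in $\mathcal G$, some connected $\mathbf W$ satisfies*

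$$A,C\in N[\mathbf W]\quad\text{and}\quad I(A)\cup I(C)\not\subseteq\Lambda(\mathbf W).\tag{2}$$

*Proof.* (Only if) We induct on the added edges. Let $A\leftrightarrow C$ be added through $B$, with $I(A)\not\subseteq I(B)$. Let $\mathbf W_1$ and $\mathbf W_2$ satisfy (2) for the pairs $A,B$ and $B,C$, taking the empty set for an edge of $\mathcal G$. Then $\mathbf W=\mathbf W_1\cup\{B\}\cup\mathbf W_2$ is connected and $A,C\in N[\mathbf W]$.

Suppose $I(A)\cup I(C)\subseteq\Lambda(\mathbf W)$. Then $B$ lies in the base, so $I(B)\subseteq\Lambda(\mathbf W)$ and some $\mathbf W_i$ contains a top variable. By Lemma B.1, $\Lambda(\mathbf W_i)\supseteq I(A)\cup I(B)\cup I(C)$, contradicting the choice of $\mathbf W_i$.

(If) Let $\mathbf W$ be connected with $A,C\in N[\mathbf W]$, and suppose $A,C$ are nonadjacent in $\widehat{\mathcal G}$. We find a pivot of $\mathbf W$ containing $I(A)\cup I(C)$. Work in the connected subgraph of $\widehat{\mathcal G}$ induced by $\mathbf W^+=\mathbf W\cup\{A,C\}$, and take neighborhoods there. Since it has no tilted path,

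$$X\leftrightarrow Y\ \text{ and }\ I(X)\not\subseteq I(Y)\quad\Longrightarrow\quad N[Y]\subseteq N[X].\tag{3}$$

Call $Y$ universal if $N[Y]=\mathbf W^+$. Neither $A$ nor $C$ is universal. By (3), $I(X)\subseteq I(Y)$ whenever $Y$ is universal and $X$ is not. So if universal variables exist, the intersection of their sets $I(Y)$ is the required pivot.

Otherwise, choose $X$ with $N[X]$ inclusion-maximal. By connectedness, it has a neighbor $Y$ with $N[Y]\not\subseteq N[X]$. Maximality gives $N[X]\not\subseteq N[Y]$, so $I(X)=I(Y)$ by (3).

Suppose there is a dial $d\in I(\mathbf W^+)\setminus I(X)$. Let $\mathbf K$ be a connected component of the variables in $\mathbf W^+$ that receive $d$. By (3), each variable of $N[\mathbf K]\setminus\mathbf K$ has its neighborhood inside that of a member of $\mathbf K$. Thus $N[\mathbf K]$ is closed under adjacency and equals $\mathbf W^+$. In particular $N[X]\subseteq N[X']$ for some $X'\in\mathbf K$, with equality by maximality. Then $X'$ is adjacent to $Y$, which does not receive $d$, and (3) gives $N[Y]\subseteq N[X']=N[X]$. This is a contradiction.

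Hence $I(X)=I(Y)=I(\mathbf W^+)$. Since $X$ and $Y$ are adjacent, one of them lies outside $\{A,C\}$, and so in $\mathbf W$. Therefore $I(\mathbf W^+)$ is the required pivot. $\square$

### B.2 Proofs for Main Theorems

**Proof of Theorem 1.** Let $\mu$ be admissible, with data $(P_\omega)$.

*Step 1: a forest.* Take the c-components as roots. Let the children of a set $\mathbf W$ be the connected components of its base $\mathbf T_{\mathbf W}$, and write $\mathbf S_{\mathbf W}$ for its top. We call the sets in this forest *parts*. Tops are nonempty, so the recursion ends and each variable lies in the top of exactly one part. By construction:

- **(F1)** Any two parts are nested or separated.
- **(F2)** If $\mathbf W'$ is a proper descendant of $\mathbf W$, then $I(\mathbf W')\subseteq\Lambda(\mathbf W)$.
- **(F3)** A variable in $N[\mathbf W]\setminus\mathbf W$ lies in the top of a proper ancestor of $\mathbf W$, and so receives all of $I(\mathbf W)$.

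In this proof we use only cells whose set is a part, including in the definition of covering. The cells *below* $(\mathbf W,\lambda)$ are the cells $(\mathbf W',\lambda')$ in which $\mathbf W'$ is a proper descendant of $\mathbf W$ and $\lambda'$ is the restriction of $\lambda$.

*Step 2: the completion.* The *block* $R(\mathbf W,\lambda)$ consists of the responses of $\mathbf S_{\mathbf W}$ that agree with $\lambda$. The blocks partition $R_{\mathbf V}$. By (F2), $\lambda$ selects one response of each base variable. These responses $\mathbf T_{\mathbf W}(\lambda)$ lie in blocks below $(\mathbf W,\lambda)$. Hence

$$\mu^*=\prod_{(\mathbf W,\lambda)}\mu\big(R(\mathbf W,\lambda)\mid\mathbf T_{\mathbf W}(\lambda)\big)\tag{4}$$

is a probability law. Conditional laws given null events are chosen arbitrarily.

We show by induction from the leaves that $\mathbf W(\omega)$ has the same law under $\mu^*$ and $\mu$, for every part $\mathbf W$ and setting $\omega$. The responses selected by $\omega$ in different children of $\mathbf W$ are mutually independent, under $\mu^*$ by (4) and under $\mu$ by admissibility. So $\mathbf T_{\mathbf W}(\omega)$ has the same law under both, and by (4) so does $\mathbf W(\omega)$. Independence across the roots then shows that $\mu^*$ and $\mu$ have the same data.

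*Step 3: classifying cells.* Fix a restriction whose sides are not linked, and put $\Sigma=\mathbf A_*\cup\mathbf C_*$. Call a cell an *$A$-cell* if $\mathbf A_*$ covers it, a *$C$-cell* if $\mathbf C_*$ covers it, and *free* otherwise. Def. 4 gives:

- **(G1)** No cell is of both kinds. No member of $\mathbf C_*$ touches an $A$-cell, and no member of $\mathbf A_*$ touches a $C$-cell.
- **(G2)** Every cell below an $A$-cell is an $A$-cell, and likewise for $C$-cells.
- **(G3)** Members of $\Sigma$ that touch the same free cell do not conflict.

*Step 4: eliminating free blocks.* We sum out of (4) all responses that lie in free blocks and are not in $\Sigma$. We process one part at a time, parents before children. The current marginal will always be the product of two kinds of factors:

- the original factors of all cells that are unprocessed or not free;
- *packets* $P_\omega(\Pi\mid\mathbf H(\omega))$, where $\Pi\subseteq\Sigma$ consists of responses in processed free blocks, all agreeing with $\omega$, and $\mathbf H$ is a union of disjoint parts.

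Each packet has its own setting $\omega$. For each part $\mathbf W$ in the union $\mathbf H$, we say that the packet is *attached* to the cell of $\mathbf W$ that agrees with $\omega$. We maintain two invariants:

- **(P1)** If a packet is attached to a cell of $\mathbf W$, that cell is unprocessed or not free, and $\Pi$ contains a response of a variable in $N[\mathbf W]\setminus\mathbf W$.
- **(P2)** At most one packet is attached to each free cell.

Initially there are no packets. We need identities between conditional laws only at conditioning values of positive $P_\omega$-probability, because by Step 2 the product of the remaining original factors vanishes at the others.

Consider a free cell $(\mathbf W,\lambda)$ of the part being processed. The cells above it are free by (G2), so their factors are gone and, by (P1), no packet is attached to them. Its block therefore occurs only in its own factor and in at most one packet. Put $\Sigma_\lambda=\Sigma\cap R(\mathbf W,\lambda)$.

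If a packet is attached, then by (P1) and (F3) it contains a response that touches the cell and receives all of $I(\mathbf W)$. By (G3), every member of $\Sigma_\lambda$ agrees with this response, and hence with $\omega$. If no packet is attached, introduce the constant packet with $\Pi=\emptyset$ and $\mathbf H=\mathbf W$, choosing $\omega$ to agree with $\lambda$ and $\Sigma_\lambda$. This is possible by (G3). In both cases $\Sigma_\lambda\subseteq\mathbf S_{\mathbf W}(\omega)$.

Summing out the responses of the block outside $\mathbf S_{\mathbf W}(\omega)$ turns its factor into $P_\omega(\mathbf S_{\mathbf W}(\omega)\mid\mathbf T_{\mathbf W}(\omega))$. Put $\mathbf H'=(\mathbf H\setminus\mathbf W)\cup\mathbf T_{\mathbf W}$. By (F1) and admissibility, this factor equals $P_\omega(\mathbf S_{\mathbf W}(\omega)\mid\mathbf H'(\omega))$. Multiplying by the packet and summing out $\mathbf S_{\mathbf W}(\omega)\setminus\Sigma$ gives the new packet

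$$P_\omega\big(\Pi\cup\Sigma_\lambda\mid\mathbf H'(\omega)\big).$$

A child of $\mathbf W$ that is separated from the variables of $\Pi\cup\Sigma_\lambda$ is also separated from the rest of $\mathbf H'$. By admissibility, we may delete every such child from $\mathbf H'$. This restores (P1).

For (P2), note that packets become attached to a child $\mathbf W'$ of $\mathbf W$ only at this step, at most one for each $\lambda$. Each contains a response of a variable in $N[\mathbf W']\setminus\mathbf W'$. Such a variable lies in $\mathbf S_{\mathbf W}$ or in $N[\mathbf W]\setminus\mathbf W$, so it receives all of $\Lambda(\mathbf W)$. The responses obtained from different values of $\lambda$ therefore conflict. By (G3), their packets cannot be attached to the same free cell of $\mathbf W'$.

*Step 5: splitting the packets.* At the end, packets are attached only to $A$-cells and $C$-cells. Split each $\mathbf H$ accordingly into $\mathbf H_A$ and $\mathbf H_C$, and put $\Pi_A=\Pi\cap\mathbf A_*$ and $\Pi_C=\Pi\cap\mathbf C_*$. By (F1), (G1) and the definition of a restriction, the variables of $\Pi_A$ together with $\mathbf H_A$ are separated from the variables of $\Pi_C$ together with $\mathbf H_C$. Admissibility gives

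$$P_\omega(\Pi\mid\mathbf H(\omega))=P_\omega(\Pi_A\mid\mathbf H_A(\omega))\,P_\omega(\Pi_C\mid\mathbf H_C(\omega)).$$

By (G2), every factor now involves only $\mathbf A_*$ and blocks of $A$-cells, or only $\mathbf C_*$ and blocks of $C$-cells. These two sets of responses are disjoint by (G1), so they are independent under $\mu^*$. Since (4) does not depend on the restriction, the theorem follows. $\square$

**Proof of Theorem 2.** Adding values to the domains creates no new links, since new values in the cells of a link can be replaced by a fixed old value of each dial. So Thm. 1 shows that a restriction whose sides are not linked is unfalsifiable. Now suppose the sides are linked at $(\mathbf W,\lambda)$.

*Step 1: construction.* Start from the *central* network $\Gamma(\mathbf W,\lambda)$. Treat each side according to its role in the link.

- If the side touches the cell through a response $p$, add a half-edge carried by $p$ at a central node that agrees with $p$.
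- If the side covers the cell through $(\mathbf W',\lambda')$ and conflicting responses $p,p'$, take a new *outer* copy of $\Gamma(\mathbf W',\lambda')$. Add half-edges carried by $p$ and $p'$ at nodes of this copy that agree with $p$ and $p'$, respectively. Identify one node of the copy with the central node that has the same setting. Such a node exists because $\lambda'$ extends $\lambda$.

In every case, some two half-edges have conflicting carriers. At a node with setting $\omega$, all incident carriers agree with $\omega$.

Put a bit on every edge and half-edge, uniformly at random subject to the bits at each node having even sum. Let each response be a code for the string of bits it carries, enlarging the domains as needed. All other responses are constant. This defines a model $\mu$.

For a set $F$ of nodes, let $\partial F$ consist of the edges leaving $F$ and the half-edges at $F$. By linear algebra over $\mathbb F_2$, the linear relations satisfied by the bits are exactly the statements that the bits on some $\partial F$ have even sum.

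*Step 2: $\mu$ is admissible.* Suppose $F\ne\emptyset$ and the carriers of $\partial F$ do not conflict. We claim that their variables form a connected set.

Because two half-edges conflict, $F$ is not the set of all nodes. So $F$ splits at least one of the constituent networks. By Lemma B.2, each split network contributes all the variables of its cell, which form a connected set containing $\mathbf W$. An unsplit network contributes no edge. A central half-edge contributes a variable of $N[\mathbf W]$.

If an outer half-edge lies in $\partial F$, then $F$ meets that outer network. It cannot contain the whole network, whose two half-edges conflict. So it splits that network, and the half-edge contributes a variable of $N[\mathbf W']$ alongside all of $\mathbf W'$. This proves the claim.

Now take any restriction without conflicts. The bits carried by its responses are uniform on the subspace defined by those relations that involve only these bits. By the claim, each such relation involves only one of the two separated sides. The subspace is therefore a product, and the restriction holds.

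*Step 3: the data force dependence.* Let $\nu$ have the same data as $\mu$, and decode bits from its responses in the same way. Each parity check is an event of a single setting, so it holds $\nu$-almost surely. Let $\kappa_A$ and $\kappa_C$ be the sums modulo 2 of the half-edge bits of the two sides. They are functions of $\mathbf A_*$ and $\mathbf C_*$, respectively. Adding all the checks gives $\kappa_A=\kappa_C$.

Under $\mu$, the bit $\kappa_A$ is fair. Indeed, the whole network is connected, so the only nontrivial relation among half-edges alone involves all of them.

It remains to see that $\kappa_A$ has the same law under $\nu$. If $\mathbf A_*$ has one half-edge, $\kappa_A$ is a function of one response. Otherwise, add the checks at the nodes of its outer network. This expresses $\kappa_A$ as the sum of those bits at the identified node that do not belong to that network. In both cases, under both models, $\kappa_A$ is the same function of the responses of one setting. So it is fair under $\nu$, and the restriction fails.

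*Step 4: complexity.* The proof of Thm. 1 used only cells of the forest. Thus linked implies falsifiable, which implies linked through cells of the forest. The forest has at most $|\mathbf V|$ parts and is computable by Lemma B.1. A link involves at most three parts and four responses. For each such choice, the existence of suitable assignments to the waists can be checked one dial at a time. $\square$

**Proof of Corollary 1.** A single response covers no cell. An assignment to $\Lambda(\mathbf W)$ agreeing with both responses exists exactly when $D\cap\Lambda(\mathbf W)=\emptyset$. Apply Thm. 2. $\square$

**Proof of Theorem 3.** If $R_{\mathbf A}$ and $R_{\mathbf C}$ are linked, Lemma B.3 gives $A\in\mathbf A$, $C\in\mathbf C$ and $\mathbf W$ satisfying (2).

Conversely, assume (2), say with $d\in I(A)\setminus\Lambda(\mathbf W)$. Choose settings $\omega,\omega'$ that differ only in $d$. The cell of $\mathbf W$ agreeing with them is covered by $\{A(\omega),A(\omega')\}$ and touched by $C(\omega)$, so the sets are linked.

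By Lemma B.4, the sets are thus linked exactly when $\widehat{\mathcal G}$ joins them. Thms. 2 and 1 give the first two claims and show that no added edge can be removed. Nor can an original edge $A\leftrightarrow C$ be removed. To see this, take the admissible model in which all responses of $A$ and $C$ equal one fair bit and all other responses are constant. $\square$

**Proof of Corollary 2.** In regime 2.5 the sets $I(V)$ are pairwise disjoint, so $I(A)\not\subseteq I(B)$ exactly when $A$ has a parent. The closure therefore joins each variable with a parent to its entire c-component, and adds no other edge. $\square$

**Proof of Theorem 4.** *Parts (a) and (b).* The excluded paths are the tilted paths of regimes 2.25 and 2.5, respectively. If there are none, then $\widehat{\mathcal G}=\mathcal G$. Equivalence follows from Thm. 3, Lemma A.1, and the fact that CTFBN implies CBN2.5, which implies CBN2.25.

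Now let $A\leftrightarrow B\leftrightarrow C$ be tilted, with $d\in I(A)\setminus I(B)$ a dial of the variable $X$. Label two values of each domain $0$ and $1$, and read any other outcome as $0$. Let $\omega$ set all dials to $0$, and let $\omega'$ differ from it by $d=1$. Then $B(\omega)$ and $B(\omega')$ are the same response. Hence every CTFBN satisfies

$$P_\omega(A\ne B)+P_{\omega'}(A\oplus B\ne C)\;\ge\;P\big(A(\omega)\oplus A(\omega')\ne C(\omega')\big)\;\ge\;\min_{c\in\{0,1\}}P_{\omega'}(C=c).\tag{5}$$

Take independent fair bits $\beta,\gamma$. Let all responses of $B$ equal $\beta$ and all responses of $C$ equal $\gamma$. Let $A$ equal $\beta\oplus\gamma$ when it receives $X=1$, and $\beta$ otherwise. Set all other responses to $0$. Among the nonconstant variables, only $\{A\}$ and $\{C\}$ are separated, and each response of $A$ is independent of $\gamma$. So $\mathcal G$ is a CBN2.5 for this model. The two ends of (5) equal $0$ and $1/2$, which proves (b) and the case $k=2.25$.

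For $k=2$, consider any model with the same $\mathcal L_2$ distributions. By (1), all its responses take values in $\{0,1\}$. By (1) and inclusion–exclusion, $\mathcal L_2$ determines the joint law of the indicators $\mathbf 1[V(\mathbf v)=\mathbf v\cap V]$, $V\in\mathbf V$. For $\mathbf v\in\{0,1\}^{\mathbf V}$, these indicators determine $\mathbf V(\mathbf v)$. So that model also violates (5).

For $k=1$, independently replace the mechanism of each variable, with probability $\varepsilon$, by a uniformly random constant. For small $\varepsilon>0$, the result is a CBN2.5 with positive $P(\mathbf V)$ that violates (5). Let $V_1,V_2,\dots$ be a topological order. In any admissible model, $P(v_1,\dots,v_j)$ equals $P(V_i(\mathbf v)=v_i\text{ for all }i\le j)$, which factorizes over c-components. Taking ratios gives the formula of [20]: for each c-component $\mathbf D$,

$$P(\mathbf D(\mathbf v)=\mathbf v\cap\mathbf D)=\prod_{V_j\in\mathbf D}P(v_j\mid v_1,\dots,v_{j-1}).$$

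If $\mathbf D$ contains no directed edge, the responses $\mathbf D(\mathbf v)$ do not depend on $\mathbf v\cap\mathbf D$. Then $P(\mathbf V)$ determines their whole law, and so both ends of (5).

*Part (c).* Suppose the condition holds, and take a restriction with at most one response per variable. If its sides were linked, Lemma B.3 would give two distinct children in $N[\mathbf W]$ of some $X\notin\Lambda(\mathbf W)$. If they lie on opposite sides, they are nonadjacent. If they lie on the same side, the other side has a variable in $N[\mathbf W]$ adjacent to neither. Both cases contradict the condition. So $\mathcal G$ is a CBN2.5 for the completion in Thm. 1.

Suppose the condition fails, and choose $\omega,\omega'$ differing only in $X$. If $A,A'$ are nonadjacent, consider $A(\omega)\perp\!\!\!\perp A'(\omega')$. Otherwise choose $C\in N[\mathbf W]\setminus N[\{A,A'\}]$ and consider $(A(\omega),A'(\omega'))\perp\!\!\!\perp C(\omega)$. In either case this is a CBN2.5 restriction whose sides are linked in regime 2.25, and Thm. 2 applies. $\square$

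**Proof of Corollary 3.** Without a tilted path, the two sets of feasible data coincide by Thm. 3.

With a tilted path, use the notation of (5). Suppose we know that $P_\omega(A=B)=1$ and $P_{\omega'}(C=1)=1/2$, and ask for $P_{\omega'}(A\oplus B\ne C)$. This knowledge is compatible with a CTFBN, as the model $A=B=\beta$, $C=\gamma$ shows. In every such CTFBN the query equals $P(A(\omega)\oplus A(\omega')\ne C(\omega'))=1/2$.

Under CBN2.5, modify the model following (5) by adding an independent Bernoulli$(t)$ bit to $A$ when it receives $X=1$. The query then equals $t$, for any $t\in[0,1]$. $\square$

## C Frequently Asked Questions

Q1. Does this contradict the empirical equivalence of single-world and independent-error models [5, 6]?

**Answer.** No. That equivalence concerns DAGs, where all c-components are singletons and Thm. 1 recovers it. It extends to DAGs with hidden variables when single-world independence is assumed jointly with the hidden variables. That assumption cannot be checked directly, and it already implies inequalities such as (5). CBN2.25 and CBN2.5 constrain only observed variables.

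Q2. Does falsification rely on deterministic relations?

**Answer.** No. The data compatible with a restriction form a compact set, so all data near a falsifying example also falsify it. Adding a little independent noise to each variable preserves admissibility and makes every $P_\omega$ strictly positive.

Q3. Is the completion an SCM?

**Answer.** Yes, with $R_V$ as the exogenous variable of $V$. Exogenous variables on sets separated in $\widehat{\mathcal G}$ are then independent, which is the reading of bidirected edges studied in [21]. We do not claim that the completion can be generated by mutually independent latent common causes placed according to $\widehat{\mathcal G}$. The falsification results apply to that smaller class of SCMs as well.
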